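# ON OPTIMAL DEFENSES AGAINST COUNTER MACHINE STRATEGIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Swart and Richards showed that some deterministic one-counter strategy for the infinitely repeated Prisoner's Dilemma has a defense that is optimal for average payoff, but has no optimal one-counter defense. We give a short, self-contained proof. It uses a three-state strategy that cooperates in every game unless it is provoked into permanent defection. An optimal defender therefore receives constant input, and the theorem reduces to one payoff identity and one pigeonhole argument. The method also excludes deterministic pushdown defenses, and it applies to the original strategy of Swart and Richards.

## 1. INTRODUCTION

In the *Prisoner's Dilemma* two players, $X$ and $Y$, decide simultaneously whether to cooperate ($C$) or to defect ($D$). They are paid according to Figure 1, in which the payoff to $X$ is listed first. We assume throughout that $T>R>P>S$. The customary further condition $2R>T+S$ will not be needed.

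| | $Y$ plays $C$ | $Y$ plays $D$ |
|---|---|---|
| **$X$ plays $C$** | $(R,R)$ | $(S,T)$ |
| **$X$ plays $D$** | $(T,S)$ | $(P,P)$ |

*Figure 1*

Suppose the game is repeated forever and the strategy of $Y$ is fixed. How powerful a machine does $X$ need to earn the best possible average payoff? Swart and Richards [SWAR86] showed that a finite automaton suffices against a finite automaton. They had conjectured [SWAR84] that it also suffices against a counter machine. Theorem 3 of [SWAR86] refutes this in a strong form: against a certain counter machine an optimal defense exists, but no counter machine can play one. This is the theorem we reprove.

Their strategy demands blocks $C^pD^p$ from $X$ and charges for each block by defecting once. The input to $X$ is then constant only over finite stretches, and their proof follows the defender's counter through these stretches. It uses a lemma bounding the time between zeros of the counter, pumping arguments that place zeros in both halves of a block, a bound on the distance from the last zero to the end of the block, and a case analysis on the number of zeros. We know of no other proof. (Our comparison is with the June 1986 text; we have not seen the revised version of that report.)

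All four steps can be dropped if the charge is taken out of $Y$'s counter, where $X$ cannot see it. We use the following strategy.

> **CREDIT:** Keep a balance for $X$, initially zero. Add one for each $C$ of $X$ that immediately follows a $C$ of $X$, and subtract one for each $D$ of $X$. Cooperate until $X$ defects on a zero balance, and defect forever after that.

An optimal defender sees nothing but $C$'s. If it is a counter machine, its moves must then be ultimately periodic, and periodic play either gives up defecting or pays the charge too often.

Several ingredients are borrowed. The growing blocks, the permanent punishment and the value $(R+T)/2$ come from [SWAR86]. Chatterjee and Velner [CHAT12, Example 1] give a weighted one-counter system in which no ultimately periodic path is optimal, and our payoff calculation is essentially theirs. Their example shows that infinite memory is needed, which does not by itself exclude a counter (see the end of Section 3). Periodicity under constant input is a standard consequence of the regularity of unary context-free languages [GINS62]; see also [CHIS14]. We prove it directly. The analogous theorem for Turing machines is due to Knoblauch [KNOB94], and its generalization by Dargaj and Simonsen [DARG20, Lemma 3.9] also uses an opponent whose moves are constant against a best response. Our contribution is to combine these ideas so that no quantitative analysis of the defender is needed.

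## 2. TERMINOLOGY

A *strategy* determines each move of a player from the earlier moves of the opponent. A strategy for $X$, played against a given $Y$, is a *defense*. Let $W_n$ be the total payoff to $X$ in the first $n$ games. As in [SWAR86], the *value* of a defense is $\lim W_n/n$, when the limit exists. A defense is *optimal* if it has a value and no defense has a larger one.

A *counter machine (CM) strategy* is a deterministic machine with finitely many states and one nonnegative integer counter. In a state labeled $C$ or $D$ the machine plays that move and reads the opponent's move in the same game. The state, the move read, and whether the counter is zero determine the next state and the change in the counter ($+1$, $0$ or $-1$). We also allow unlabeled states, in which the machine takes such a step without playing or reading, provided that it always goes on to play again. Finite-state strategies are the special case in which the counter is unused.

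A sequence $a_1,a_2,\dots$ is *ultimately periodic*, with period $p\ge 1$, if $a_{n+p}=a_n$ for all large $n$. A *run* of $C$'s is a maximal stretch of consecutive $C$'s.

## 3. OPTIMAL DEFENSES

Figure 2 presents CREDIT as a CM strategy whose counter holds the balance. Each entry gives the next state and the change in the counter. States $A$ and $B$ record whether the last move of $X$ was a $C$.

| State | Move of $Y$ | $X$ plays $C$ | $X$ plays $D$, counter $\neq 0$ | $X$ plays $D$, counter $=0$ |
|---|---|---|---|---|
| $A$ (start) | $C$ | $B,\ 0$ | $A,\ -1$ | $Z,\ 0$ |
| $B$ | $C$ | $B,\ +1$ | $A,\ -1$ | $Z,\ 0$ |
| $Z$ | $D$ | $Z,\ 0$ | $Z,\ 0$ | $Z,\ 0$ |

*Figure 2*

We need only one fact about the defender.

**Lemma 1.** If the opponent of a CM strategy cooperates in every game, then the moves of the CM are ultimately periodic.

*Proof:* If the counter is zero infinitely often, then some state occurs twice with a zero counter, and the computation repeats from there. Otherwise the counter is eventually always nonzero, and from then on each state determines the next. In both cases the sequence of states is ultimately periodic, and hence so is the sequence of their labels. $\square$

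**Theorem 1.** Let $T>R>P>S$. The CM strategy CREDIT has an optimal defense, of value $v=(R+T)/2$, and none of its optimal defenses is a CM strategy.

*Proof:* Call a defense *solvent* if it never defects on a zero balance. An insolvent defense eventually earns at most $P<v$ in every game.

Against a solvent defense $Y$ always cooperates. Suppose that in the first $n$ games such a defense cooperates $c_n$ times, in $r_n$ runs, and defects $d_n$ times. Every $C$ is credited except the first of each run, so the balance is $h_n=c_n-r_n-d_n\ge 0$. Since $c_n+d_n=n$,

$$W_n\;=\;Rc_n+Td_n\;=\;vn-\frac{T-R}{2}\,(h_n+r_n). \tag{1}$$

Thus no defense has a value above $v$.

Now let $X$ play $C^2D\;C^3D^2\;C^4D^3\cdots$. The $k$th block, $C^{k+1}D^k$, begins at game $k^2$. It raises the balance from $0$ to $k$ and returns it to $0$, so this defense is solvent. Within that block $(h_n+r_n)/n\le 2k/k^2$, which tends to zero. By (1) the defense has value $v$ and is optimal.

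Finally, suppose a CM defense is optimal. It must be solvent, so by Lemma 1 its moves are ultimately periodic, say with period $p$. They are not eventually constant, since the value would then be $R$ or $T$, and neither equals $v$. Hence, from some point on, a new run of $C$'s begins in every $p$ consecutive games. So $\liminf r_n/n\ge 1/p$, and by (1) the value is at most $v-(T-R)/(2p)<v$, a contradiction. $\square$

This completes the proof of the theorem of Swart and Richards. Its essential point is that $Y$ reveals nothing about the balance. If $X$ were told whenever the balance returned to zero, optimal play would still be aperiodic, yet one counter would suffice for it. The defender could count down from $k$ while cooperating, count back up while defecting until told to stop, and then add one.

## 4. EXTENSIONS

Two stronger statements follow with little extra work. Neither is needed for Theorem 1.

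A *pushdown strategy* is defined like a CM strategy, with a stack over a finite alphabet in place of the counter. Each step is deterministic, may depend on the top symbol, and replaces that symbol by a possibly empty string. The bottom marker is never removed.

**Theorem 2.** No optimal defense against CREDIT is a pushdown strategy.

*Proof:* It suffices to extend Lemma 1, which we do by the standard device of local minima of the stack (see [CHAT12]). Call a time *low* if the stack is never shorter afterwards. There are infinitely many low times, because for every $m$ the stack height attains a minimum over the times $t\ge m$.

After a low time, the symbols then lying under the top are never exposed. With constant input, the state and top symbol at a low time therefore determine all later states. Some two low times $s<t$ agree in both state and top symbol. So the states have period $t-s$ from time $s$ on, and the moves are ultimately periodic. $\square$

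We return to the strategy described with Figure 10 of [SWAR86], which we call $Y_0$. A defense *conforms* to $Y_0$ if it plays blocks $C^kD^k$, where $k\ge 2$ may vary from block to block. It may also end with an infinite run of $C$'s after finitely many blocks. While $X$ conforms, $Y_0$ defects in the second game of each run of $C$'s of $X$ and cooperates otherwise. After any departure it defects forever.

**Theorem 3.** The strategy $Y_0$ has an optimal defense, of value $v=(R+T)/2$, and none of its optimal defenses is a pushdown strategy.

*Proof:* A nonconforming defense eventually earns at most $P<v$ in every game. For a conforming defense, define $c_n$ and $d_n$ as before, and let $b_n$ count the defections of $Y_0$ in the first $n$ games. Then $c_n\ge d_n$, and each defection of $Y_0$ meets a $C$, so

$$W_n=vn-\frac{T-R}{2}\,(c_n-d_n)-(R-S)\,b_n\;\le\; vn. \tag{2}$$

For $C^2D^2C^3D^3\cdots$ both $c_n-d_n$ and $b_n$ are $O(\sqrt n)$. This defense therefore has value $v$ and is optimal.

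Suppose a pushdown defense is optimal, and hence conforming. Then $Y_0$ defects exactly when $X$ began a run of $C$'s in the preceding game. By storing its own recent moves in its finite control, the defender can compute this input for itself. We obtain a pushdown strategy that makes the same moves and ignores its opponent. By the proof of Theorem 2, those moves are ultimately periodic.

If they contain only finitely many $D$'s, the value is $R<v$. Otherwise the period contains both moves, so $\liminf b_n/n>0$, and (2) again gives a value below $v$. Either case contradicts optimality. $\square$

## 5. REFERENCES

- [CHAT12] K. Chatterjee and Y. Velner, Mean-Payoff Pushdown Games, *Proc. Logic in Computer Science (LICS)*, 2012. Full version: The Complexity of Mean-Payoff Pushdown Games, arXiv:1201.2829.
- [CHIS14] D. Chistikov and R. Majumdar, Unary Pushdown Automata and Straight-Line Programs, arXiv:1403.0509, 2014.
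- [DARG20] J. Dargaj and J. G. Simonsen, A Complete Characterization of Infinitely Repeated Two-Player Games having Computable Strategies with no Computable Best Response under Limit-of-Means Payoff, *Proc. ACM Conference on Economics and Computation*, 2020, pp. 69-70. Full version: arXiv:2005.13921.
- [GINS62] S. Ginsburg and H. G. Rice, Two Families of Languages Related to ALGOL, *Journal of the ACM*, **9**, 1962, pp. 350-371.
- [KNOB94] V. Knoblauch, Computable Strategies for Repeated Prisoner's Dilemma, *Games and Economic Behavior*, **7**, 1994, pp. 381-389.
- [SWAR84] C. Swart and D. Richards, Identification of Strategies for Two-Person Games, *Congressus Numerantium*, **45**, 1984, pp. 193-205.
- [SWAR86] C. Swart and D. Richards, On the Inference of Strategies, Computer Science Report TR-86-16, University of Virginia, June 1986.
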